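# Generating sets and optimal listing of violated sparseness inequalities for triple systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $l$-sparseness inequalities with $2\le l\le m$ induce facets of the polytope of $m$-sparse partial Steiner triple systems on $v$ points. Moura (Theoret. Comput. Sci. 297 (2003) 367–384) separated them by examining $O(v^{m+2})$ inequalities, gave a refined algorithm for $l\le5$, and asked for its generalization. In this article, we give a generalization and show how far it can be improved. For fixed $m\ge4$ and any point of the standard linear relaxation, we list all inclusion-minimal violated inequalities with $l\le m$ in $O(v^{\lfloor (m+5)/3\rfloor})$ arithmetic operations. This listing bound is optimal for every $m\ge4$, since we construct points with that many minimal violated inequalities. The algorithm rests on a sharp structure theorem: a minimal violated set of $n\ge6$ points is generated, through triples of large weight, by at most $n/3+1$ of them. We also show that, for fixed $m\ge10$, every extended formulation of the relaxation given by these inequalities has size $\Omega(v^{\lfloor (m-1)/3\rfloor})$, and that separation is NP-hard when $m$ is part of the input.

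## 1. Introduction

This article concerns the cost of finding the sparseness inequalities violated by a fractional triple system. We first define the problem, and then describe earlier work and our results.

Let $V$ be a $v$-set. A *partial Steiner triple system*, or PSTS($v$), is a set of triples of $V$, any two of which share at most one point. For $m\ge 4$, it is *$m$-sparse* if every set $T$ with $4\le |T|\le m+2$ contains at most $|T|-3$ of its triples. The minimal obstructions are the *Erdős configurations of order $l$*. These are the PSTSs with $l$ triples on $l+2$ points in which every proper subset $A$ with $|A|\ge4$ contains at most $|A|-3$ triples. The one of order 4 is the *Pasch configuration*. Kwan et al. [9] proved Erdős' conjecture that $m$-sparse Steiner triple systems exist for all large admissible orders.

For $x\in\mathbb R^{\binom V3}$ and $A\subseteq V$, write $x(A)=\sum_{B\in\binom A3}x_B$. The standard linear relaxation for PSTSs is
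$$P_v=\Big\{x\ge0:\ \sum_{B\supseteq \{a,b\}}x_B\le1\ \text{ for every pair }\{a,b\}\subseteq V\Big\}.$$
Moura [12] introduced the *$l$-sparseness inequalities*
$$x(T)\le |T|-3,\qquad T\subseteq V,\quad |T|=l+2\ge4, \tag{1}$$
and proved that those with $l\le m$ induce facets of the convex hull of the $m$-sparse PSTSs. Given $x\in P_v$, we call $T$ *violated* if $|T|\ge4$ and (1) fails. It is *minimal violated* if, in addition, no proper subset is violated. Listing the minimal violated sets with at most $m+2$ points solves, in particular, the separation problem.

For fixed $m$, the method of [12] examines $O(v^{m+2})$ inequalities. For $l\le5$, Algorithm 2 of [12] examines $O(\min\{sv^4,s^3\})$ inequalities, where $s$ is the size of the support of $x$. In the worst case this is $O(v^7)$. The second open problem in [12] asks for a generalization to all bounded $l$. We know of no later progress for fractional points.

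For integral points, the closest work is by Heinlein and Östergård [8]. They list the copies of a configuration in time $O(v^g)$ when it is generated by $g$ points, an idea that goes back to [4,11]. They show that listing Pasch configurations takes time $\Theta(v^3)$, and they compute $g$ for the configurations of minimum degree at least two with at most 13 triples. Generating sets are also studied under the names spreading sets [13] and lazy burning sets [2].

Our main result is the following.

> *For every fixed $l\ge4$, the maximum over $x\in P_v$ of the number of minimal violated $(l+2)$-sets is $\Theta(v^{\lfloor (l+5)/3\rfloor})$, and all these sets can be listed in $O(v^{\lfloor (l+5)/3\rfloor})$ arithmetic operations.*

For example, the inequalities with $l\le6$ can be separated in $O(v^3)$ operations, which is linear in the number of variables.

Section 2 collects facts about a count matroid. In Section 3, we bound the generating sets of the PSTSs that are independent in it. Section 4 contains the structure theorem for fractional points and the algorithm. In Section 5, we give the matching constructions. We also prove lower bounds, smaller by a factor $v^2$, for extended formulations and for algorithms that choose their candidates from the support of $x$. Section 6 lists open problems. Throughout, implied constants may depend on $l$ or $m$.

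## 2. Generating sets, thin systems and their matroid

A *system* is a pair $(W,F)$, where $F$ is a set of triples of the finite set $W$. It is *linear* if $F$ is a PSTS. Degrees and connected components have their usual meaning, and an isolated point counts as a component.

The *closure* of $X\subseteq W$ is obtained by repeatedly adding the third point of a triple that has two points in the current set. We say that $X$ *generates* every subset of its closure. To avoid fractions, we charge three units for each generator. Thus $A$ has *cost at most $c$ from $K$* if there is a set $X\subseteq W$ with $3|X|\le c$ such that $K\cup X$ generates $A$. When $K=\emptyset$, we omit it.

A family of triples is *linked* if any two members are joined by a sequence of members in which consecutive ones share two points. Any two points of a member then generate all the points of the family.

We call $F$ *thin* if every set $A$ with $|A|\ge2$ contains at most $|A|-2$ triples of $F$. The thin sets are the independent sets of a matroid on $\binom W3$, one of the well-known count matroids (see [16]). We denote its rank function by $\operatorname{rk}$. For thin $F$, a set $L$ is *tight* if $|L|\ge3$ and $L$ contains exactly $|L|-2$ triples of $F$. The next facts are standard.

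**Proposition 1** (Tight sets). *Let $F$ be a maximal thin subset of a set $H$ of triples, and let $L_1,\dots,L_f$ be its maximal tight sets.*

1. *The triples of $F$ inside a tight set form a connected system on that set.*
2. *Distinct $L_i$ share at most one point.*
3. *Every triple of $H$, and hence every linked subfamily of $H$, lies inside a single $L_i$. In particular, $|F|=\sum_i(|L_i|-2)$.*

**Proof.** A component has at least two more points than triples, unless it is an isolated point. This gives Part 1. If tight sets $L,L'$ share at least two points, then $L\cup L'$ contains at least
$$(|L|-2)+(|L'|-2)-(|L\cap L'|-2)=|L\cup L'|-2$$
triples, so it is tight. This gives Part 2. Finally, a triple of $F$ is itself tight, and a triple of $H\setminus F$ lies in a tight set by the maximality of $F$. □

A *partial transversal* of pairwise disjoint families is a subset of their union with at most one member from each family.

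**Theorem 1** (Rado [15], Perfect [14]). *Let $\mathcal F_i$, $i\in I$, be finitely many pairwise disjoint sets of elements of a matroid. The maximum size of an independent partial transversal equals*
$$\min_{J\subseteq I}\Big(\operatorname{rk}\Big(\bigcup_{i\in J}\mathcal F_i\Big)+|I\setminus J|\Big).$$

## 3. Generating sets for thin PSTSs

In this section, we prove the two lemmas on integral systems that the fractional theorem requires.

**Lemma 1** (Generation from at most two points). *Let $(W,F)$ be linear and thin, and let $K\subseteq W$ be a set of one or two points that meets every component. Then $W$ has cost at most $2|W\setminus K|-|F|$ from $K$.*

**Proof.** We use induction on $|W\setminus K|$. If $W=K$, then $F=\emptyset$ and there is nothing to prove. Otherwise some triple meets $K$, and $|F|\le|W|-2\le|W\setminus K|$. The degrees of the points outside $K$ therefore sum to less than $3|W\setminus K|$. So some $p\notin K$ has degree $d\in\{1,2\}$.

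Delete $p$ and its triples. Let $W_0$ be the union of the resulting components that meet $K$, and let $W_1,\dots,W_t$ be the other components. Each of $W_0,\dots,W_t$ contains a neighbour of $p$. Let $F_i$ be the set of triples inside $W_i$, and put
$$\beta_0=2|W_0\setminus K|-|F_0|,\qquad \beta_i=2(|W_i|-1)-|F_i|\quad(i\ge1).$$
The desired bound equals
$$\sum_{i=0}^t\beta_i+(2t+2-d). \tag{2}$$
By induction, $W_0$ has cost at most $\beta_0$ from $K$. For $i\ge1$, induction also gives the following.

(a) $W_i$ has cost at most $\beta_i$ from any one of its points, and at most $\beta_i-2$ from any two.

(b) If a triple through $p$ has two points in $W_i$, then $W_i$ has cost at most $\beta_i+1$ from $p$, and at most $\beta_i-1$ from $p$ and any point of $W_i$.

For (b), we use the system on $W_i\cup\{p\}$ formed by $F_i$ and that triple.

We first generate $W_0$, and show that everything can be generated with an *excess* of at most $2t+2-d$ over $\sum\beta_i$. Let $\{p,a,b\}$ be a triple through $p$ with as many points in $W_0$ as possible, where $a\in W_0$. If $b\in W_0$, then $p$ is generated with excess 0. Otherwise, say $b\in W_1$. We then take $p$ as a generator, obtain $b$, and generate $W_1$ by (a), with excess 3. This settles the case $d=1$.

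Let $d=2$, so that the permitted excess is $2t$, and let $\{p,c,e\}$ be the other triple. Let $N$ be the set generated so far, namely $W_0\cup\{p\}$ or $W_0\cup\{p\}\cup W_1$. The excess so far is at most one more than twice the number of sets $W_i$, $i\ge 1$, inside $N$.

*Case 1: $\{c,e\}\not\subseteq N$.* If exactly one of $c,e$ is in $N$, the other is generated, and its component adds excess 0. If $c,e$ lie in one new component, it adds excess 1 by (b). If they lie in two new components, we take $c$ as a generator and obtain $e$, so the two components add excess 3. In each case, the added excess is less than twice the number of new components. The total excess is thus at most $2t$.

*Case 2: $\{c,e\}\subseteq N$.* If $b\in W_0$, the excess is 0. Otherwise $t=1$, and by the choice of the first triple we may assume that $e\in W_1$. If $c\in W_0$, the generator $p$ yields both $b$ and $e$, which are distinct by linearity. By (a), the excess drops to $3-2=1$. If $c\in W_1$, it drops to $3-1=2$ by (b). □

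**Lemma 2** (Generation from the empty set). *Let $(W,F)$ be connected, linear and thin. Then $W$ has cost at most $2|W|-|F|+1$. If $F$ contains no Pasch configuration and $|W|\le2|F|$, then $W$ has cost at most $2|W|-|F|$.*

**Proof.** For the first statement, take any point as a generator and apply Lemma 1.

We prove the second statement by induction on $|W|$. A connected system with $w$ triples has at most $2w+1$ points, and we call it a *tree* if equality holds. Since $|F|<|W|$, a point $p$ of minimum degree has degree $d\in\{1,2\}$. Deleting $p$ and its triples leaves components $W_0,\dots,W_t$, numbered in any order.

Put $\beta_0=2|W_0|-|F_0|+1$, and define the other $\beta_i$ as before. Now (2) equals $2|W|-|F|+1$. Once $W_0$ is generated, the argument of Lemma 1 generates the rest at cost at most $\sum_{i\ge1}\beta_i+2t+2-d$. If some component is not a tree, we take it as $W_0$. It has cost at most $\beta_0-1$ by induction, and we are done.

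Suppose that all the components are trees. Then $|W|=2|F|-2d+t+2$, so $t\le2d-2$. If $d=1$, then $t=0$ and $W_0$ generates $p$. The cost is at most $\beta_0=2|W|-|F|$.

If $d=2$, then $F$ has minimum degree two, so by linearity no $W_i$ is a single point. By counting degrees, a tree with $w\ge1$ triples has at least $w+2$ points of degree one. In each $W_i$, these points must be among the four neighbours of $p$. Hence there is just one component, and it has at most two triples. It contains four neighbours of $p$, so it has exactly two. Thus $F$ has four triples on six points and is a Pasch configuration, a contradiction. □

## 4. A separation algorithm

The algorithm is based on the following theorem, whose proof is given in Section 4.1.

**Theorem 2** (Generating sets for fractional systems). *Let $T$ be a set of $n\ge6$ points, and let $y$ be a nonnegative weighting of its triples such that*

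1. *the triples through any pair have total weight at most 1;*
2. *$y(A)\le|A|-3$ for every proper subset $A$ of $T$ with $|A|\ge4$;*
3. *$y(T)>n-4$.*

*Then, in the system of triples of positive weight, $T$ is generated by at most $n/3+1$ points.*

Condition 3 leaves one unit of room. This allows the algorithm to ignore triples of small weight while it builds candidate sets.

> **Algorithm 1.** Listing the minimal violated sets with at most $m+2$ points.
>
> Let $x\in P_v$, $g=\lfloor (m+5)/3\rfloor$ and $\mu=\binom{m+2}3$.
>
> Call a triple $B$ *heavy* if $x_B\ge1/\mu$. Let $V_x$ be the set of points covered by the support of $x$.
>
> **for** every heavy $B$ and every $X\subseteq V_x$ with $|X|\le g-2$ **do** Extend($B\cup X$).
>
> **procedure** Extend($A$):
> - **if** $A$ is a minimal violated set **then** report $A$.
> - **if** $|A|<m+2$ **then for** every heavy $B'$ with $|B'\cap A|=2$ **do** Extend($A\cup B'$).

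**Theorem 3** (Correctness and running time of Algorithm 1). *Fix $m\ge4$, and let $x\in P_v$ have support of size $s$. Algorithm 1 reports exactly the minimal violated sets with at most $m+2$ points. It examines*
$$O\big(\min\{s,v^2\}\cdot\min\{s,v\}^{g-2}\big)$$
*inequalities and uses $O(v^g)$ arithmetic operations, where $g=\lfloor(m+5)/3\rfloor$.*

**Proof.** Let $T$ be minimal violated, with $n=|T|\le m+2$. If some $u\in T$ were outside $V_x$, then $x(T\setminus\{u\})>n-3$. This contradicts $x\le1$ if $n=4$, and minimality otherwise. Hence $T\subseteq V_x$.

Let $y$ agree with $x$ on the heavy triples inside $T$ and vanish elsewhere. The weight discarded inside $T$ is less than 1, so $y$ satisfies Conditions 1–3. It suffices to find a heavy $B\subseteq T$ and at most $g-2$ further points of $T$ that generate $T$ through heavy triples inside $T$. Some branch of the recursion then reaches $T$.

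For $n\ge6$, Theorem 2 gives a generating set with at most $\lfloor n/3\rfloor+1\le g$ points. It is a proper subset of $T$, so two of its points lie in a heavy triple $B\subseteq T$, as required. For $n=4$ there is at least one heavy triple in $T$, and for $n=5$ there are at least two. In both cases a heavy triple and one further point suffice, and $g\ge3$.

Each pair lies in at most $\mu$ heavy triples. So there are $O(\min\{s,v^2\})$ heavy triples, and each call from the main loop leads to a bounded number of calls. Each call examines a bounded number of inequalities, and $|V_x|\le\min\{3s,v\}$. This gives the first bound. The lists of heavy triples through each pair can be built in $O(v^3)$ operations, which gives the second. Repeated reports can be removed by radix sorting within the same bound. □

### 4.1. Proof of Theorem 2

Let $H$ be the set of triples of positive weight. Unless stated otherwise, costs refer to $(T,H)$. We must show that $T$ has cost at most $n+3$. By Conditions 1 and 2,
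$$y(A)\le|A|-2\quad\text{for every proper subset $A$ of $T$ with }|A|\ge2. \tag{3}$$

**Step 1: Some set $R\subseteq T$ with $|R|\ge4$ has cost at most $|R|+3$.**

If two triples of $H$ share a pair, their union has four points and cost at most 6. If $H$ contains a Pasch configuration, its six points have cost at most 9. So assume that $H$ is linear and has no Pasch configuration.

The system $(T,H)$ is connected. Otherwise $T$ splits into two nonempty parts with no triple of $H$ meeting both. This gives $y(T)\le n-4$, by Condition 2 if one part is a single point and by (3) if not.

Let $F$ be a maximal thin subset of $H$, with maximal tight sets $L_i$. By Proposition 1, $(T,F)$ is connected. If some $L_i$ equals $T$, then $|F|=n-2$. Otherwise (3) gives
$$|F|=\sum_i(|L_i|-2)\ge y(T)>n-4.$$
In either case $|F|\ge n-3\ge n/2$. By Lemma 2, we can take $R=T$.

**Step 2: The triples outside a largest $R$.**

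Choose $R$ as in Step 1 and as large as possible. Suppose, for a contradiction, that $U=T\setminus R$ is nonempty. Call a nonempty set $S\subseteq U$ *cheap* if it has cost at most $|S|$ from $R$. By the choice of $R$, there is no cheap set. In particular, no triple of $H$ has exactly two points in $R$.

Partition the triples of $H$ not contained in $R$ into maximal linked families, which we call *groups*. Triples from different groups share at most one point. The total weight of the groups is
$$y(T)-y(R)>(n-4)-(|R|-3)=|U|-1. \tag{4}$$

Call a group *rooted* if it contains a triple $\{h,a,b\}$ with $h\in R$. Then $R\cup\{a\}$ generates all the points of the group. As there is no cheap set, only $a$ and $b$ among them lie in $U$. Hence all the triples of the group contain the pair $\{a,b\}$, its *spine*, and its weight is at most 1. Distinct spines are disjoint, since $R$ and a common point would generate three points of $U$.

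Any other group lies in $U$, and its point set has cost at most 6. It therefore has at most five points. Call it *small* if its weight is at most 1, and *large* otherwise.

Triples that pairwise share two points either all contain a fixed pair or all lie in a 4-set, so their total weight is at most 1. Thus a large group contains two triples $B,B'$ with $|B\cap B'|=1$, and its point set is $B\cup B'$. We fix two such triples in each large group.

**Step 3: An auxiliary thin PSTS.**

Let $W=U\cup\{r,r'\}$, where $r,r'$ are new points. We form pairwise disjoint families $\mathcal F_i$, $i\in I$, of triples of $W$.

- A rooted group with spine $\{a,b\}$ gives the family $\{\{r,a,b\},\{r',a,b\}\}$.
- A small group is itself a family.
- A large group gives the two one-element families $\{B\}$ and $\{B'\}$.

Every family is linked, and by Step 2 every partial transversal is linear. Let $F$ be a thin partial transversal of maximum size.

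No tight set $L$ of $F$ contains both $r$ and $r'$. Indeed, by Lemma 1 such an $L$ would have cost at most $|L|-2$ from $\{r,r'\}$ in $(W,F)$. Every use of a triple $\{r,a,b\}$ or $\{r',a,b\}$ can be replaced by the use of a triple $\{h,a,b\}\in H$ with $h\in R$. So $L\setminus\{r,r'\}$ would be cheap. In particular, $W$ is not tight, and
$$|F|\le|W|-3=|U|-1. \tag{5}$$

Let $J\subseteq I$ attain the minimum in Theorem 1. We may assume that $J$ indexes all the one-element families, since adding one raises the rank by at most one. Put $H_J=\bigcup_{i\in J}\mathcal F_i$ and $F_J=F\cap H_J$. Then
$$|F_J|\ge|F|-|I\setminus J|=\operatorname{rk}(H_J),$$
so $F_J$ is a maximal thin subset of $H_J$. Let $L_1,\dots,L_f$ be its maximal tight sets. They are also tight for $F$, and
$$|F|=\sum_{i=1}^f(|L_i|-2)+|I\setminus J|. \tag{6}$$

By Proposition 1, each family indexed by $J$ lies inside a single $L_i$. If $L_i$ contained $r$ or $r'$, it would contain a triple of $F_J$ through that point. It would then contain the whole family of that triple, and so both $r$ and $r'$. Hence every $L_i$ is a subset of $U$.

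**Step 4: The total weight of the groups is at most $|F|$.**

Consider a large group, with $B\subseteq L_i$ and $B'\subseteq L_j$. If $i=j$, the group lies inside $L_i$. Otherwise, we say that it *joins* $L_i$ and $L_j$. In that case it lies inside $L_i\cup L_j$, and $L_i\cap L_j=B\cap B'$ is a single point.

We claim that each $L_i$ is joined to other sets by at most one group in all. For a joining group as above, the pair $B'\setminus B$ is disjoint from $L_i$. It is generated by $L_i$, because the group is linked. Different groups give different pairs. So, if there were two such groups, $L_i$ would generate at least $|L_i|+3$ points of $U$. But the triples of $F_J$ inside $L_i$ belong to $H$, and by Lemma 2 the set $L_i$ has cost at most
$$2|L_i|-(|L_i|-2)+1=|L_i|+3.$$
This would give a cheap set, which proves the claim.

The sets $L_i$ thus fall into joined pairs and unjoined sets. An unjoined set satisfies $y(L_i)\le|L_i|-2$ by (3). For a joined pair, Condition 2 gives
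$$y(L_i\cup L_j)\le(|L_i|+|L_j|-1)-3=(|L_i|-2)+(|L_j|-2).$$
These bounds account for all the large groups, and for every other group whose family is indexed by $J$. There are $|I\setminus J|$ remaining groups, each of weight at most 1. By (6), the total weight of the groups is at most $|F|$. This contradicts (4) and (5). Hence $R=T$. □

## 5. Constructions and lower bounds

In this section, we show that the listing bound of Theorem 3 cannot be improved. We then consider the problem of finding a single violated inequality.

### 5.1. Points with many minimal violated sets

A *hub system* has three points $h_1,h_2,h_3$, called hubs, together with the vertices of disjoint cycles $C_i$, $i\in I$. Each cycle has length 3, 4 or 5, and its edges are coloured, in cyclic order, by
$$(1,2,3),\qquad(1,2,1,3)\qquad\text{or}\qquad(1,2,1,2,3).$$
An edge $uu'$ of colour $c$ gives the *cycle triple* $\{h_c,u,u'\}$. The cycle triples form a PSTS, whose incidence vector we denote by $z$. For $S\subseteq I$, let $T_S$ consist of the hubs and the vertices of the cycles $C_i$ with $i\in S$.

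Let $a_i$ be the vertex common to the first two edges of $C_i$. The *extra triples* are $\{h_1,h_2,h_3\}$ and those of the forms $\{h_3,a_i,a_{i'}\}$ and $\{a_i,a_{i'},a_{i''}\}$. No extra triple shares a pair with a cycle triple.

**Lemma 3** (Slack in a hub system). *Let $A$ be a set of at least four points of a hub system. Then $z(A)\le|A|-3$, with equality if $A$ has the form $T_S$. If $A$ is not of this form and contains an extra triple, then $z(A)\le|A|-4$.*

**Proof.** Let $A$ contain $\eta$ hubs. On the other points of $A$, consider the graph of those edges whose cycle triples lie inside $A$. Let $\kappa$ be the number of its components that are paths, including single vertices. Then $|A|-z(A)=\eta+\kappa$.

If $\eta=3$, then $\kappa=0$ exactly when $A$ has the form $T_S$. If $\eta\le2$, all the components are paths. For $\eta=2$ we have $\kappa\ge1$, and $\kappa\ge2$ if $A$ contains an extra triple. For $\eta=0$ we have $\kappa\ge4$.

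For $\eta=1$, the components have at most two vertices, so $\kappa\ge2$. An extra triple $\{a_i,a_{i'},a_{i''}\}$ in $A$ forces $\kappa\ge3$. So does $\{h_3,a_i,a_{i'}\}$, since then $a_i$ and $a_{i'}$ are isolated and the graph has a third vertex. □

Let $k\ge3$ and $N=|I|\ge k$. Put $\varepsilon=N^{-3}$ and $\theta=(k-1)(k-2)/6$. Given $\varphi:\binom I3\to[-k^{-3},k^{-3}]$, we obtain a vector $x^\varphi$ from $z$ by two changes.

- On each cycle, lower the weight of the triple of colour 3 by $\varepsilon\theta$.
- For each $\sigma\in\binom I3$, give weight $\varepsilon(1-\varphi_\sigma)$ to the triple $\{a_i:i\in\sigma\}$.

As before, $\varphi(S)$ is the sum of $\varphi$ over the triples of $S$.

**Lemma 4** (Perturbing a hub system). *The vector $x^\varphi$ lies in the linear relaxation, and its support does not depend on $\varphi$. Only sets $T_S$ with $|S|\ge k$ can be violated, and*
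$$|T_S|-3-x^\varphi(T_S)=\varepsilon\varphi(S)\qquad\text{when }|S|=k. \tag{7}$$

**Proof.** We have $\varepsilon\theta<1$, and the new weights are positive with sum less than 1. This gives the first statement. By Lemma 3, it also shows that only sets $T_S$ can be violated. For $|S|=i$, the slack of $T_S$ is
$$\varepsilon\Big(i\theta-\binom i3+\varphi(S)\Big).$$
For $i=k$, this is (7). For $1\le i<k$, we have $i\theta-\binom i3\ge i(k-2)/3\ge1/3$ and $|\varphi(S)|\le1/6$, so the slack is positive. □

**Theorem 4** (Number of minimal violated sets). *Fix $l\ge4$. The maximum over $x\in P_v$ of the number of minimal violated $(l+2)$-sets is $\Theta(v^{\lfloor(l+5)/3\rfloor})$.*

**Proof.** The upper bound follows from Theorem 3 with $m=l$. For the lower bound, let $n=l+2$ and $j=\lfloor n/3\rfloor-1$. Take a hub system on $n$ points with $j$ cycles, at least $j-1$ of which are triangles.

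We first choose a weighting $w$ whose only violated set is the whole point set.

- For $j=1$, add weight $1/2$ on $\{h_1,h_2,h_3\}$ to $z$.
- For $j=2$, add weight $1/2$ on $\{h_3,a_1,a_2\}$ to $z$.
- For $j\ge3$, take $x^\varphi$ with $N=k=j$ and $\varphi\equiv-k^{-3}$.

Lemmas 3 and 4 give the required property. Let $v$ be large, and let $q$ be the largest odd integer with $nq\le v$. Put $w'=z+(w-z)/q$. Since $z$ satisfies (1) everywhere, with equality on the whole point set, $w'$ has the same property as $w$. Its extra triples have total weight at most $1/q$.

Replace each point $u$ by the $q$ points $(u,\alpha)$, $\alpha\in\mathbb Z_q$, and orient each cycle. Consider an edge from $u$ to $u'$ of colour $c$. Let $\lambda=2$ if $c$ occurs once on its cycle, and $\lambda=1$ if it occurs twice. Give the weight $w'_{\{h_c,u,u'\}}$ to each triple
$$\{(h_c,\beta),\ (u,\alpha),\ (u',\alpha+\lambda\beta)\},\qquad\alpha,\beta\in\mathbb Z_q.$$
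Also give the $w'$-weight of each extra triple to all $q^3$ triples above it. All other triples have weight 0.

As $q$ is odd, a pair lying above two points of a cycle triple is in exactly one weighted triple. Every other pair receives total weight at most $q\cdot(1/q)$. So we obtain a point of $P_v$.

Choose $\beta_1,\beta_2,\beta_3\in\mathbb Z_q$ with sum zero, and take the hubs $(h_c,\beta_c)$. Choose any point above each $a_i$, and follow the displayed triples around its cycle. The second coordinate changes by $2(\beta_1+\beta_2+\beta_3)=0$ in total, so the cycle closes. We obtain an $n$-set that carries exactly the weighting $w'$, and is therefore minimal violated. There are $q^{j+2}$ such sets, and $j+2=\lfloor(l+5)/3\rfloor$. □

It follows that the bound $\lfloor n/3\rfloor+1$ in Theorem 2 is best possible for every $n\ge6$, since a smaller bound would give fewer minimal violated sets. For infinitely many $l$, the order of growth in Theorem 4 is attained by integral points.

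**Theorem 5** (Number of Erdős configurations). *Fix $l\ge12$ divisible by 6. The maximum number of Erdős configurations of order $l$ in a PSTS($v$) is $\Theta(v^{l/3+1})$. The lower bound is attained by configurations whose point sets are minimal violated.*

**Proof.** By Theorem 2, applied to its incidence vector, an Erdős configuration of order $l$ is generated by at most $l/3+1$ points. An embedding into a PSTS is determined by the images of these points, which gives the upper bound.

Let $j=l/3$, which is even and at least 4. Take two hubs $h_0,h_1$ and points $p_i,p_i',c_i$ for $i\in\mathbb Z_j$, with the triples
$$\{c_i,p_i,p_{i+1}\},\qquad\{c_i,p_i',p_{i+1}'\},\qquad\{h_{i\bmod2},p_i,p_i'\}.$$
This is a PSTS with $l$ triples on $l+2$ points. We claim that it is an Erdős configuration.

If not, let $A$ be a smallest proper subset with $|A|\ge4$ that contains $e\ge|A|-2$ triples, and let $A$ contain $\eta$ hubs. By linearity $|A|\ge5$, so by minimality each point of $A$ lies in at least two triples inside $A$. Thus each $c_i\in A$ has both its triples inside $A$, and every other non-hub point of $A$ lies in such a triple.

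If all the $c_i$ are in $A$, then $\eta\le1$ and $|A|-e=\eta+j-\eta j/2\ge3$. Otherwise, the $c_i$ in $A$ form one or more maximal runs. A run of length $t-1\ge1$ accounts for $3t-1$ points and $2(t-1)+\rho$ triples, where $\rho$ counts the triples through hubs. For $\eta=2,1,0$ we have $\rho\le t$, $\rho\le t-1$ and $\rho=0$, respectively. Each run therefore contributes at least $3-\eta$ to $|A|-e$, and the hubs contribute $\eta$. In both cases $|A|-e\ge3$, a contradiction.

Now replace each point by a copy of $\mathbb Z_q$, where $q=\lfloor v/(l+2)\rfloor$. Above the three kinds of triples, take those whose coordinates satisfy, respectively,
$$c_i=p_i+p_{i+1},\qquad c_i=p_i'+p_{i+1}',\qquad p_i'=p_i+(-1)^ih_{i\bmod2}.$$
The result is a PSTS. Choose the coordinates of the $p_i$ freely, and give the two hubs a common coordinate. Each of these $q^{j+1}$ choices extends to an induced copy of the configuration. □

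### 5.2. Finding a single violated inequality

In this subsection, all cycles are triangles and $k=\lfloor(m-1)/3\rfloor\ge3$. Thus $|T_S|\le m+2$ exactly when $|S|\le k$. For given $v$, we use $N=\lfloor v/3\rfloor-1$ triangles and leave the other points isolated. Isolated points create no further violated sets, since $x^\varphi$ violates no inequality (1) by as much as 1.

**Theorem 6** (Lower bounds for separation).

1. *Fix $m\ge10$. There are $\Omega(v^{\lfloor(m-1)/3\rfloor})$ points of $P_v$ with a common support, each violating exactly one $l$-sparseness inequality with $l\le m$, and these inequalities are distinct. Hence a separation algorithm whose list of candidate inequalities depends only on the support needs a list of that length in the worst case.*
2. *Given a rational $x\in P_v$ and an integer $m$, it is NP-complete to decide whether $x$ violates an $l$-sparseness inequality with $l\le m$. The problem is W[1]-hard with parameter $m$.*

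**Proof.** Given a graph $G$ on $I$, let $\varphi_\sigma=-k^{-6}$ if $\sigma$ is a triangle of $G$, and $\varphi_\sigma=k^{-3}$ otherwise. For $|S|=k$, we have $\varphi(S)<0$ exactly when $S$ is a clique. By Lemma 4, the violated sets with at most $m+2$ points correspond to the $k$-cliques of $G$.

For Part 1, let $G$ range over the $\binom Nk$ graphs formed by one $k$-clique and isolated vertices. For Part 2, the construction with $m=3k+1$ is a polynomial-time reduction from the $k$-clique problem. Membership in NP is clear. □

One might hope to avoid separation by adding variables. Let $Q_{m,v}$ be the set of points of $P_v$ that satisfy all $l$-sparseness inequalities with $l\le m$. An *extended formulation of size $f$* is a polyhedron, given by $f$ inequalities and any number of equations, that projects onto $Q_{m,v}$.

By Yannakakis' theorem [17] (see also [6]), if such a formulation exists, then any finite matrix of slacks of valid inequalities at points of $Q_{m,v}$ is a sum of at most $f+1$ nonnegative matrices of rank one. We use a submatrix of the unique disjointness matrix of Fiorini et al. [6]. Sunflowers have been used to analyse rectangles before, for example by Lovett et al. [10].

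**Theorem 7** (Lower bound for extended formulations). *Fix $m\ge10$. Every extended formulation of $Q_{m,v}$ has size $\Omega(v^{\lfloor(m-1)/3\rfloor})$.*

**Proof.** For $A\subseteq I$, put
$$\varphi^A_\sigma=\gamma\left(\frac1{\binom k3}-\frac{|A\cap\sigma|}{\binom{k-1}2}+\frac{2\binom{|A\cap\sigma|}2}{k-2}\right),$$
where $\gamma=\gamma(k)>0$ is small enough that $|\varphi^A_\sigma|\le k^{-3}$. For every $k$-set $S$, we get $\varphi^A(S)=\gamma(|A\cap S|-1)^2$. By Lemma 4, $x^{\varphi^A}\in Q_{m,v}$, and its slack at $T_S$ is $\varepsilon\gamma(|A\cap S|-1)^2$. So a formulation of size $f$ gives at most $f+1$ rectangles $\mathcal A\times\mathcal S$ that cover all disjoint pairs $(A,S)$ and contain no pair with $|A\cap S|=1$.

Choose $A\subseteq I$ uniformly at random. For one rectangle and $S\in\mathcal S$, let
$$\pi(S)=\Pr[A\in\mathcal A\text{ and }A\cap S=\emptyset].$$
Put $\rho=1-2^{-k}$. Suppose that $S_1,\dots,S_t\in\mathcal S$, with $t\ge2$, form a sunflower: they are distinct and all their pairwise intersections equal one set $Y$. If $A\in\mathcal A$ avoids $S_1$, then it avoids $Y$, so it meets no $S_i\setminus Y$ in exactly one point. The sets $S_i\setminus Y$ are nonempty and disjoint, and hence $\pi(S_1)\le\rho^t$.

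By the Erdős–Rado lemma [5], any family of more than $k!(t-1)^k$ sets of size $k$ contains a sunflower with $t$ members. So at most $k!(t-1)^k$ sets $S\in\mathcal S$ have $\pi(S)>\rho^t$. Consequently,
$$\sum_{S\in\mathcal S}\pi(S)\le k!+\sum_{t\ge2}k!\,t^k\rho^t=O(1).$$
Over all the rectangles, these sums add up to at least $2^{-k}\binom Nk$. Thus $f=\Omega(N^k)$. □

## 6. Conclusion and open problems

We have generalized the separation algorithm of [12] to all bounded $l$, and determined the optimal exponent for listing minimal violated sparseness inequalities. The following questions remain.

1. Determine the optimal exponent for finding just one violated inequality. Theorem 4 concerns listing, and Theorem 6(1) concerns a restricted class of algorithms. Recent algorithms for hypercliques beat exhaustive search [1,3,7], and their methods may apply here.
2. Determine the minimum size of an extended formulation of $Q_{m,v}$. For fixed $m\ge10$, it is $\Omega(v^{\lfloor(m-1)/3\rfloor})$ and $O(v^{m+2})$.
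3. Extend Theorem 5 by determining, for every $l$, the order of growth of the maximum number of Erdős configurations of order $l$ in a PSTS($v$).
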